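# Spectral Learning from a Single Trajectory without Mixing, under Arbitrary Exploring Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We give finite-sample guarantees for spectral learning of weighted automata from one trajectory, with no mixing assumption and under any exploring policy, however adaptive. The empirical Hankel matrix concentrates around the Hankel matrix of the true automaton restarted from the average of the predictive states it has visited. For words of length $L$ and exploration probability $\varepsilon$, the error scales as $\varepsilon^{-L/2}$, against $\varepsilon^{-L}$ in the bound of Balle and Maillard (2017). If the process does mix, the deterministic Cesàro average is recovered at an additive cost proportional to the square root of the mixing time. Lower bounds show that these rates are minimax optimal in the uncontrolled case, and with $K$ actions whenever $\varepsilon\le 1/(2K)$. For larger $\varepsilon$ they are optimal within a factor $\sqrt L$.

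## 1. Introduction

Spectral algorithms learn a sequential model by estimating a Hankel matrix and computing its singular value decomposition. They apply to hidden Markov models (Hsu et al., 2012), weighted automata (Balle et al., 2014) and predictive state representations (Boots et al., 2011). Their accuracy is governed by the spectral norm of the estimation error, for which Denis et al. (2016) give dimension-free bounds with independent samples.

In reinforcement learning there is often only one trajectory, and the policy changes as the agent learns. Balle & Maillard (2017) analysed the single-trajectory problem for $(C,\theta)$-geometrically mixing automata. Take prefixes $\mathcal U$ and suffixes $\mathcal V$ with $n_{\mathcal U}$ and $n_{\mathcal V}$ distinct lengths, and words of length at most $L$. After $t$ steps and at confidence $1-\delta$, their bounds contain terms at least as large as

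$$
\frac{LC}{\theta(1-\theta)}\sqrt{\frac{n_{\mathcal U}n_{\mathcal V}\ln(1/\delta)}{t}}
\qquad\text{and}\qquad
\frac{C}{\theta(1-\theta)\,\varepsilon^{L}}\sqrt{\frac{|\mathcal U||\mathcal V|\ln(1/\delta)}{t}} . \tag{1}
$$

The first is for uncontrolled processes (their Theorems 3 and 5). The second is for finite-state policies (their Theorem 6), where they suggest that the dependence on $\varepsilon^L$ may be unavoidable.

Other guarantees for recovering such models from one trajectory also assume that the process forgets its past. Wu & Noé (2016) prove asymptotic consistency from a nonequilibrium start, assuming that ergodic averages converge. The spectral estimators of Azizzadenesheli et al. (2016), for memoryless policies, and of Russo et al. (2025), for belief-based policies, require ergodicity. Recent analyses use filter stability (Jordan & Kamgarpour, 2026), mixing (Zhang et al., 2026) or uniform geometric ergodicity (Kachaiev et al., 2026). Mixing is known to be unnecessary in two neighbouring problems: identifying linear systems (Simchowitz et al., 2018) and predicting from short windows (Sharan et al., 2018).

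We show that it is also unnecessary for Hankel estimation. Our contributions are the following.

1. For every stochastic weighted automaton, the estimator of Balle and Maillard is within $2\sqrt{n_{\mathcal U}n_{\mathcal V}L\ln(2/\delta)/t}$ of a Hankel matrix with the true transition weights. For their own target, the factor $LC/(\theta(1-\theta))$ in (1) improves to order $\sqrt{L+\ln(2C)/(1-\theta)}$ (Section 3).
2. In the controlled case we remove both the mixing assumption and the finite-state assumption. The factor $\varepsilon^{-L}$ becomes $\varepsilon^{-L/2}$, and $|\mathcal U||\mathcal V|$ becomes an effective dimension bounded independently of the number of observations (Section 4).
3. We prove lower bounds for all estimators. They determine the minimax rate in $L$, $\varepsilon$, the number of actions, the mixing time, $t$ and $\delta$, apart from a factor of at most $\sqrt L$ for nearly uniform policies (Section 5).

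Section 2 fixes notation. Complete proofs are in the Supplementary Material.

## 2. Background

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, $K=|\mathcal A|$, and $\Sigma=\mathcal A\times\mathcal O$. The empty word is $\epsilon$, and $w^{\mathcal A}$ is the action string of $w\in\Sigma^\star$. The uncontrolled, or generative, case is $K=1$.

**Environments and weighted automata.** An *environment* is a function $f:\Sigma^\star\to[0,1]$ with $f(\epsilon)=1$ and $\sum_o f(w(a,o))=f(w)$ for all $w,a$. Thus $f(w)$ is the probability of the observations in $w$ when its actions are played.

We assume that $f$ is computed by a weighted finite automaton (WFA) $\mathbb A=\langle\alpha,\beta,\{A_\sigma\}\rangle$ with $n$ states. This means $f(w)=\alpha^\top A_w\beta$, where $A_w=A_{w_1}\cdots A_{w_{|w|}}$. Weights may be negative. For $K=1$ these are the stochastic WFA (SWFA), which include probabilistic automata. For $K\ge2$ they are the predictive state representations, which include POMDPs.

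**Policies and predictive states.** The trajectory $x_s=(a_s,o_s)$, $s\ge1$, is adapted to a filtration $(\mathcal F_s)$. We write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$ and take $\mathcal F_s$ trivial for $s<0$. After $s$ steps the agent faces the environment

$$
g_s(w)=\frac{f(x_{1:s}w)}{f(x_{1:s})}=b_s^\top A_w\beta,
\qquad b_s^\top=\frac{\alpha^\top A_{x_{1:s}}}{f(x_{1:s})}.
$$

We call $b_s$ the *predictive state*. A *policy* is any sequence of $\mathcal F_s$-measurable distributions $\pi_{s+1}$ on $\mathcal A$, and

$$
\mathbb P[x_{s+1}=(a,o)\mid\mathcal F_s]=\pi_{s+1}(a)\,g_s((a,o)).
$$

The policy may use the whole history and its own randomness. For instance, it may be another learning algorithm.

**Hankel matrices and spectral learning.** Fix finite nonempty sets $\mathcal U,\mathcal V\subset\Sigma^\star$ with maximal word lengths $p$ and $q$, and put $L=p+q\ge1$. Let $n_{\mathcal U}$ and $n_{\mathcal V}$ be the numbers of distinct action strings in $\mathcal U$ and $\mathcal V$. For $K=1$ these count distinct lengths. For a function $g$ on words, $H_g\in\mathbb R^{\mathcal U\times\mathcal V}$ has entries $g(uv)$.

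The spectral algorithm (Balle et al., 2014) takes a matrix $\widehat H$ indexed by $\mathcal U=\mathcal U'\cup\mathcal U'\Sigma$ and $\mathcal V$, where $\epsilon\in\mathcal U'\cap\mathcal V$. Let $\widehat H_0$ and $\widehat H_\sigma$ be the blocks with rows $\mathcal U'$ and $\mathcal U'\sigma$. Let $\hat h$ and $\hat h'$ be the column and row of $\widehat H_0$ indexed by $\epsilon$. From the rank-$n$ SVD $\widehat H_0\approx USV^\top$ the algorithm returns

$$
\hat\alpha=V^\top\hat h',\qquad \hat\beta=S^{-1}U^\top\hat h,\qquad \widehat A_\sigma=S^{-1}U^\top\widehat H_\sigma V. \tag{2}
$$

Our concentration bounds do not require $\mathcal U$ and $\mathcal V$ to have this form.

**Mixing.** We use mixing only when the target is deterministic. For environments $g,g'$ put

$$
\mathrm{TV}(g,g')=\sup_{\mathbf a\in\mathcal A^\star}\frac12\sum_{w:\,w^{\mathcal A}=\mathbf a}|g(w)-g'(w)| .
$$

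For an integer $\tau\ge1$, the trajectory is *$\tau$-mixing* if $\mathrm{TV}(\mathbb E_s g_{s+k\tau},\mathbb E g_{s+k\tau})\le2^{-k}$ almost surely for all $s,k\ge0$. Appendix A relates this to the earlier hypothesis.

**Lemma 1 (Geometric mixing).** *Let $\mathcal F_s$ be generated by $x_{1:s}$. Suppose the trajectory comes from an SWFA, or from a POMDP coupled to a finite-state policy, and that this automaton is $(C,\theta)$-geometrically mixing in the sense of Balle & Maillard (2017), with $C\ge1$. Then it is $\tau$-mixing with $\tau=\lceil\ln(2C)/(1-\theta)\rceil$.*

## 3. Single-Trajectory Spectral Learning without Mixing

This section treats $K=1$. The definitions in (3) and Lemma 3 apply to every $K$.

### 3.1. Averaging the Predictive States is Consistent

A single trajectory cannot reveal the initial vector $\alpha$, so the aim is to learn $\beta$ and the matrices $A_\sigma$. We may therefore let the initial vector of the target depend on the data. Define

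$$
\check\alpha_t=\frac1t\sum_{s=0}^{t-1}b_s,\qquad
\check H_t=\frac1t\sum_{s=0}^{t-1}H_{g_s},\qquad
\bar H_t=\mathbb E\,\check H_t . \tag{3}
$$

For $K=1$, $\bar H_t$ is the Cesàro target of Balle and Maillard. Let $Y_s(u,v)=\mathbb I\{x_{s+1:s+|uv|}=uv\}$. The next lemma follows directly from the definition of $g_s$ and linearity.

**Lemma 2 (Consistency).** *On every trajectory, $\check H_t$ is the Hankel matrix of $\langle\check\alpha_t,\beta,\{A_\sigma\}\rangle$, and this automaton computes an environment. If $K=1$, then $\mathbb E_sY_s=H_{g_s}$.*

### 3.2. Spectral Learning Algorithm

The algorithm is that of Balle & Maillard (2017).

> **Algorithm 1 (generative case).** Observe $x_{1:t+L}$, form $\widehat H_t=\frac1t\sum_{s=0}^{t-1}Y_s$, and return (2).

A standard perturbation argument shows that closeness to the random matrix $\check H_t$ is enough for learning. Following Balle et al. (2017), call $\mathbb A$ *irreducible* if the $A_\sigma$ have no common invariant subspace other than $0$ and $\mathbb R^n$.

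**Lemma 3 (From Hankel matrices to automata).** *Suppose $\|\widehat H-\check H_t\|_2\le\eta$ with $\eta>0$, and let $\hat s$ be the $n$-th singular value of $\widehat H_0$.*

*(i) If $\hat s\ge2\eta$, there is an invertible $Q$ such that $\|\hat\alpha-Q^\top\check\alpha_t\|_2\le\eta$ and, for all $\sigma$,*

$$
\|\widehat A_\sigma-Q^{-1}A_\sigma Q\|_2\le\frac{2\eta}{\hat s}\big(1+\|\widehat A_\sigma\|_2\big),\qquad
\|\hat\beta-Q^{-1}\beta\|_2\le\frac{2\eta}{\hat s}\big(1+\|\hat\beta\|_2\big).
$$

*(ii) If $\mathbb A$ is irreducible and $\mathcal U',\mathcal V\supseteq\Sigma^{\le n-1}$, then $\hat s\ge s_*-\eta$, where $s_*>0$ depends only on $\mathbb A,\mathcal U',\mathcal V$.*

### 3.3. Concentration Results

**Theorem 1 (Generative case).** *Let $\mathbb A$ be any SWFA, $t\ge1$ and $\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$,*

$$
\|\widehat H_t-\check H_t\|_F\le2\sqrt{\frac{n_{\mathcal U}n_{\mathcal V}\,L\ln(2/\delta)}{t}} .
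$$

*(ii) If the trajectory is $\tau$-mixing, then with probability at least $1-\delta$,*

$$
\|\widehat H_t-\bar H_t\|_F\le\big(2\sqrt L+6\sqrt\tau\big)\sqrt{\frac{n_{\mathcal U}n_{\mathcal V}\ln(2/\delta)}{t}} .
$$

**Remark 1.** The bound in (i) contains no unknown quantity. With Lemma 3(i) it gives a confidence region for the transition matrices that can be computed from the data and $n$. The region is valid for periodic and reducible automata as well.

**Remark 2.** For probabilistic automata, a bound of the order of (ii) can also be derived from Markov chain inequalities such as those of Paulin (2015). Part (ii) covers all SWFA.

### 3.4. Sketch of the Proof of Theorem 1

The matrix $Y_s-H_{g_s}$ has conditional mean zero at time $s$ and is known at time $s+L$. Hence $t(\widehat H_t-\check H_t)$ is a sum of $L$ martingales, whatever the dynamics. The Hilbert-space inequality of Pinelis (1994) applies to each of them. Mixing is needed only for $\check H_t-\bar H_t$, and this difference changes nothing but the initial vector. Appendix B gives the details.

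## 4. The Controlled Case

Now let $K\ge2$. The learner records the probability $\pi_s(a_s)$ of each action it takes.

**Assumption 1 (Exploration).** *For some $\varepsilon\in(0,1/K]$, almost surely $\pi_s(a)\ge\varepsilon$ for all $s$ and $a$.*

The controlled estimator of Balle & Maillard (2017) divides the term at time $s$ by the probability of all actions since time $1$ and by $\kappa^s$, where $\kappa\varepsilon>1$. Each entry of that estimator, and of its mean, is at most $\varepsilon^{-L}/\big(t(1-1/(\kappa\varepsilon))\big)$. For fixed $\kappa$ the target thus vanishes at rate $1/t$, and an error bound of order $t^{-1/2}$ does not imply recovery of the automaton.

We instead weight only the actions inside each window. This combines the sliding windows of Wolfe et al. (2005) with the policy correction of Bowling et al. (2006). Hu & Wager (2023) use such weights for scalar off-policy evaluation under mixing. Put

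$$
\rho_{s,k}=\prod_{i=1}^k\frac1{\pi_{s+i}(a_{s+i})},\qquad
Y_s(u,v)=\rho_{s,|uv|}\,\mathbb I\{x_{s+1:s+|uv|}=uv\}.
$$

> **Algorithm 2 (controlled case).** Observe $x_{1:t+L}$ and the action probabilities, form $\widehat H_t=\frac1t\sum_{s=0}^{t-1}Y_s$, and return (2).

**Lemma 4 (Consistency).** *Under Assumption 1, $\mathbb E_sY_s=H_{g_s}$.*

### 4.1. Concentration Results

The rate involves the following quantities:

$$
W=\frac{K-1}{\varepsilon}+\frac1{1-(K-1)\varepsilon},\qquad D=\varepsilon W,\qquad
\gamma=\frac K{\sqrt W},\qquad \Lambda=\sum_{i=0}^{L-1}\gamma^i .
$$

By convexity, $W$ is the largest value of $\sum_a1/\pi(a)$ allowed by Assumption 1. Hence $K^2\le W\le K/\varepsilon$, and we have $K-1<D\le K$ and $\Lambda\le L$. If $\varepsilon\le1/(2K)$, then $\gamma^2\le(K+1)/(2K)\le3/4$, so $\Lambda<8$. The *effective dimension* is

$$
d=\max\big\{\min(|\mathcal U|,D^p),\ \min(|\mathcal V|,D^q)\big\}.
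$$

The following is our main result.

**Theorem 2 (Controlled case).** *Let $\mathbb A$ be any environment, let the policy satisfy Assumption 1, and let $t\ge1$ and $\delta\in(0,1)$. Put*

$$
r=\frac{d+\ln(2/\delta)}{t\,\varepsilon^{L}} .
$$

*(i) With probability at least $1-\delta$,*

$$
\|\widehat H_t-\check H_t\|_2\le40\sqrt{\Lambda r}+44\,Lr .
$$

*(ii) If the trajectory is $\tau$-mixing, then with probability at least $1-2\delta$,*

$$
\|\widehat H_t-\bar H_t\|_2\le40\sqrt{\Lambda r}+44\,Lr+6\sqrt{\frac{n_{\mathcal U}n_{\mathcal V}\,\tau\ln(2/\delta)}{t}} .
$$

**Corollary 1.** *Under the hypotheses of Lemma 3(ii), Algorithms 1 and 2 recover $\beta$ and all $A_\sigma$, up to a common change of basis, with error $O(\sqrt{\ln(2/\delta)/t})$ and probability at least $1-\delta$, once $t\ge t_0\ln(2/\delta)$. The constant $t_0$ and the implied constant depend only on $\mathbb A,\mathcal U,\mathcal V,\varepsilon$. They are uniform over all policies satisfying Assumption 1.*

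**Remark 3.** Balle and Maillard place the observation before the action within a letter, so that $\pi_s$ may depend on $o_s$. Lemma 4, Theorem 2 and Corollary 1 hold unchanged in that convention (see Appendix D).

### 4.2. Sketch of the Proof of Theorem 2

A Frobenius bound would cost $D^{p+q}$ in place of $D^{\max(p,q)}$. To avoid this we adapt the variational method of Catoni & Giulini (2017) to martingales. It requires four second moments: of bilinear forms, of rows, of columns and of the whole matrix.

The key estimate is that all four shrink by a factor $\gamma^{2i}$ when the last $i$ symbols of a window are averaged out. This holds for every environment and policy. The covariance of two windows at distance $i$ is then at most $\gamma^i$ times the variance bound, so overlapping windows cost only the factor $\Lambda$.

## 5. Lower Bounds

In this section $\mathcal O=\{0,1\}$, $\mathcal U=\mathcal V=\Sigma^{\le p}$, $L=2p\ge2$ and $\delta\le1/64$. An estimator $\widetilde H$ sees $x_{1:t+L}$ and knows the policy. We call $R$ a *lower bound* for a target $H$ over a class if every estimator has $\mathbb P[\|\widetilde H-H\|_2\ge cR]\ge\delta$ on some member of the class. Here $c>0$ is a universal constant.

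**Theorem 3 (Lower bounds).**

*(a) Let $K=1$ and $t\ge L\ln(1/\delta)$. Then $\sqrt{n_{\mathcal U}n_{\mathcal V}L\ln(1/\delta)/t}$ is a lower bound for both $\check H_t$ and $\bar H_t$ over one-state automata.*

*(b) Let $K\ge2$, $\varepsilon\le1/K$ and $t\ge\varepsilon^{-L}\ln(1/\delta)$. Then*

$$
\sqrt{\frac{D^{L/2}+\ln(1/\delta)}{t\,\varepsilon^L}}
$$

*is a lower bound for both $\check H_t$ and $\bar H_t$ over POMDPs under one fixed memoryless policy satisfying Assumption 1. The instances are $\tau$-mixing for every $\tau\ge L$. The term in $\ln(1/\delta)$ needs only $L$ states.*

*(c) Let $K\ge1$, $\tau\ge L$ and $t\ge\tau\ln(1/\delta)$. Then $\sqrt{n_{\mathcal U}n_{\mathcal V}\tau\ln(1/\delta)/t}$ is a lower bound for $\bar H_t$ over $\tau$-mixing two-state POMDPs under the uniform policy.*

Part (b) and Theorem 2 answer the question about $\varepsilon^L$: an exponential cost is unavoidable, and it is $\varepsilon^{-L/2}$. Part (c) shows that no bound free of mixing can hold for the deterministic target.

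For this basis, $n_{\mathcal U}=p+1$ if $K=1$. If $K\ge2$, then $K^p\le n_{\mathcal U}\le2K^p$ and $d=D^{L/2}$. Comparing Theorems 1–3 gives the following.

**Corollary 2 (Minimax rates).** *Up to universal constants, the minimax error for $\bar H_t$ at confidence $1-\delta$ over $\tau$-mixing trajectories is as follows.*

*For $K=1$ and $t\ge(L+\tau)\ln(1/\delta)$ it is*

$$
L\sqrt{\frac{(L+\tau)\ln(1/\delta)}{t}} .
$$

*For $K\ge2$, $\varepsilon\le1/(2K)$, $\tau\ge L$ and $t\ge L^2\varepsilon^{-L}(D^{L/2}+\ln(1/\delta))+\tau\ln(1/\delta)$ it is*

$$
\sqrt{\frac{\varepsilon^{-L}\big(D^{L/2}+\ln(1/\delta)\big)+K^L\tau\ln(1/\delta)}{t}} .
$$

*For $\check H_t$, with no mixing assumption, the same statements hold with every term and condition involving $\tau$ deleted. Algorithms 1 and 2 attain these rates.*

## 6. Conclusion

The transition structure of a weighted automaton can be estimated from one trajectory without mixing and under any exploring policy. The fluctuation that a mixing assumption controls lies entirely in the initial vector of the target.

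Two questions remain open. For $1/(2K)<\varepsilon\le1/K$, our upper and lower bounds differ by a factor of order $\sqrt\Lambda\le\sqrt L$. Also, the instances in Theorem 3(b) have between $L$ and $K^{L-1}$ states, so an estimator that exploits a small fixed $n$ might do better.

## References

Azizzadenesheli, K., Lazaric, A., and Anandkumar, A. Reinforcement learning of POMDPs using spectral methods. *COLT*, 2016.

Balle, B. and Maillard, O.-A. Spectral learning from a single trajectory under finite-state policies. *ICML*, 2017.

Balle, B., Carreras, X., Luque, F. M., and Quattoni, A. Spectral learning of weighted automata. *Machine Learning*, 96, 2014.

Balle, B., Gourdeau, P., and Panangaden, P. Bisimulation metrics for weighted automata. *ICALP*, 2017.

Boots, B., Siddiqi, S. M., and Gordon, G. J. Closing the learning-planning loop with predictive state representations. *International Journal of Robotics Research*, 30, 2011.

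Bowling, M., McCracken, P., James, M., Neufeld, J., and Wilkinson, D. Learning predictive state representations using non-blind policies. *ICML*, 2006.

Catoni, O. and Giulini, I. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

Denis, F., Gybels, M., and Habrard, A. Dimension-free concentration bounds on Hankel matrices for spectral learning. *JMLR*, 17, 2016.

Gordin, M. I. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188, 1969.

Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. *JCSS*, 78, 2012.

Hu, Y. and Wager, S. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51, 2023.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Jordan, P. and Kamgarpour, M. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.

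Kachaiev, O., Villa, S., and Rosasco, L. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.

Paulin, D. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20, 2015.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

Russo, A., Metelli, A. M., and Restelli, M. Spectral learning for infinite-horizon average-reward POMDPs. *NeurIPS*, 2025.

Sharan, V., Kakade, S., Liang, P., and Valiant, G. Prediction with a short memory. *STOC*, 2018.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wolfe, B., James, M. R., and Singh, S. Learning predictive state representations in dynamical systems without reset. *ICML*, 2005.

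Wu, H. and Noé, F. Spectral learning of dynamic systems from nonequilibrium data. *NIPS*, 2016.

Zhang, J., Amin, S., Zhang, J., and Jaillet, P. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575, 2026.

Zhivotovskiy, N. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 29, 2024.

---

# Supplementary Material

## A. Mixing and Perturbation of Weighted Automata

**Proof of Lemma 1.** Let $\langle\alpha_0,\beta_0,\{B_\sigma\}\rangle$ be the automaton generating the trajectory, and let $B=\sum_\sigma B_\sigma$. For an SWFA this is $\mathbb A$, taken minimal as in Balle & Maillard (2017), and we put $v_w=A_w\beta$. For a POMDP it is the product with the policy automaton, and we put $v_w=A_w\beta\otimes\mathbf 1$. In both cases $\sum_{w^{\mathcal A}=\mathbf a}v_w=\beta_0$ for each action string $\mathbf a$.

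Geometric mixing is defined through a convex cone $\mathcal K$ that contains $\beta_0$, is invariant under the $B_\sigma$, and on which $\alpha_0^\top$ is nonnegative. For a POMDP it is the nonnegative orthant. In both cases $v_w\in\mathcal K$. Put $\|\mu^\top\|_*=\sup\{\mu^\top v:\beta_0\pm v\in\mathcal K\}$. The hypothesis is that

$$
\|\mu^\top B^k\|_*\le C\theta^k\|\mu^\top\|_*\quad\text{whenever }\mu^\top\beta_0=0 .
$$

Since $C\theta^\tau\le1/2$ and $B\beta_0=\beta_0$, iteration gives $\|\mu^\top B^{k\tau}\|_*\le2^{-k}\|\mu^\top\|_*$ for such $\mu$.

Let $b'_s$ be the predictive state of the generating automaton. It is nonnegative on $\mathcal K$ and takes the value $1$ at $\beta_0$, so its norm is at most $1$. Thus $\mu=b'_s-\mathbb Eb'_s$ satisfies $\mu^\top\beta_0=0$ and $\|\mu^\top\|_*\le2$. Summing over the next $k\tau$ symbols gives

$$
\mathbb E_sg_{s+k\tau}(w)-\mathbb Eg_{s+k\tau}(w)=\mu^\top B^{k\tau}v_w .
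$$

Every signed sum $v=\sum_{w^{\mathcal A}=\mathbf a}\pm v_w$ satisfies $\beta_0\pm v\in\mathcal K$. Hence $\sum_{w^{\mathcal A}=\mathbf a}|\mu^\top B^{k\tau}v_w|\le2\cdot2^{-k}$. ∎

**Proof of Lemma 3.** (i) Let $P$ have rows $\check\alpha_t^\top A_u$ for $u\in\mathcal U'$, and let $R$ have columns $A_v\beta$ for $v\in\mathcal V$. The blocks of $\check H_t$ are $\check H_0=PR$ and $\check H_\sigma=PA_\sigma R$.

Put $Q=RV$ and $M=U^\top\check H_0V=(U^\top P)Q$. Since $S=U^\top\widehat H_0V$, we have $\|M-S\|_2\le\eta\le\hat s/2$. So $M$ and $Q$ are invertible, and $\|M^{-1}\|_2\le2/\hat s$. Moreover,

$$
M(Q^{-1}A_\sigma Q-\widehat A_\sigma)=U^\top(\check H_\sigma-\widehat H_\sigma)V+(S-M)\widehat A_\sigma ,
$$

$$
M(Q^{-1}\beta-\hat\beta)=U^\top(P\beta-\hat h)+(S-M)\hat\beta,\qquad
Q^\top\check\alpha_t-\hat\alpha=V^\top(R^\top\check\alpha_t-\hat h').
$$

The vectors $P\beta$ and $R^\top\check\alpha_t$ are the column and row of $\check H_0$ indexed by $\epsilon$. Taking norms proves (i).

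(ii) Let $\alpha'\ne0$. The span of $\{\alpha'^\top A_u:|u|\le k\}$ grows strictly with $k$ until it is invariant. By irreducibility it is the whole space at $k=n-1$. The same holds for the vectors $A_v\beta$.

Hence the $n$-th singular value of $(\alpha'^\top A_{uv}\beta)_{u\in\mathcal U',v\in\mathcal V}$ is positive. It is continuous and homogeneous in $\alpha'$, so it has a minimum $m>0$ on the unit sphere. Since $\check\alpha_t^\top\beta=1$, the $n$-th singular value of $\check H_0$ is at least $s_*=m/\|\beta\|_2$. Weyl's inequality concludes. ∎

## B. Concentration in the Generative Case

Say that a random matrix $S$ has *width* $\varsigma$ if $\mathbb E\cosh(\lambda\|S\|_F)\le e^{\lambda^2\varsigma^2/2}$ for all $\lambda$. Markov's inequality then gives

$$
\mathbb P\big[\|S\|_F>\varsigma\sqrt{2\ln(2/\delta)}\big]\le\delta. \tag{4}
$$

If the $S_i$ have widths $\varsigma_i$, then $\sum_iS_i$ has width $\sum_i\varsigma_i$, whatever their dependence. This follows from the triangle inequality and the convexity of $\cosh$, with weights proportional to $\varsigma_i$.

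The case $k=1$ of the next lemma is the inequality of Pinelis (1994).

**Lemma 5.** *Fix integers $j$ and $k\ge1$. Suppose that $X_s$ is $\mathcal F_{s+j+k}$-measurable, $\mathbb E_{s+j}X_s=0$ and $\|X_s\|_F\le c$. Then $\sum_{s=0}^{t-1}X_s$ has width $c\sqrt{kt}$.*

**Proof.** Let $S$ be fixed, and let $X$ be centred with $\|X\|_F\le c$. Then

$$
\|S+X\|_F^2\le\|S\|_F^2+c^2+2\langle S,X\rangle .
$$

The right side lies between $(\|S\|_F-c)^2$ and $(\|S\|_F+c)^2$, and its mean is the midpoint. The function $y\mapsto\cosh(\lambda\sqrt y)$ is increasing and convex on $[0,\infty)$. Therefore

$$
\mathbb E\cosh(\lambda\|S+X\|_F)\le\cosh(\lambda\|S\|_F)\cosh(\lambda c)\le\cosh(\lambda\|S\|_F)\,e^{\lambda^2c^2/2}.
$$

By induction, a sum of $m$ martingale differences bounded by $c$ has width $c\sqrt m$. Each residue class of $s$ modulo $k$ gives such a sum. If the classes have sizes $t_i$, the total width is $c\sum_i\sqrt{t_i}\le c\sqrt{kt}$. ∎

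**Lemma 6.** *For any $K$, if the trajectory is $\tau$-mixing, then $t(\check H_t-\bar H_t)$ has width $3\sqrt{2n_{\mathcal U}n_{\mathcal V}\tau t}$.*

**Proof.** Let $g,g'$ be environments, and split $H_g-H_{g'}$ into $n_{\mathcal U}n_{\mathcal V}$ blocks according to $(u^{\mathcal A},v^{\mathcal A})$. In each block, the positive and negative parts each have total mass at most $\mathrm{TV}(g,g')$. So

$$
\|H_g-H_{g'}\|_F\le\sqrt{2n_{\mathcal U}n_{\mathcal V}}\ \mathrm{TV}(g,g').
$$

We use the martingale decomposition of Gordin (1969), which here is a finite sum:

$$
H_{g_s}-\mathbb EH_{g_s}=\sum_{k\ge0}X_s^{(k)},\qquad X_s^{(k)}=(\mathbb E_{s-k\tau}-\mathbb E_{s-(k+1)\tau})H_{g_s}.
$$

Mixing gives $\|X_s^{(k)}\|_F\le\frac32\,2^{-k}\sqrt{2n_{\mathcal U}n_{\mathcal V}}$. By Lemma 5, $\sum_sX_s^{(k)}$ has width $\frac32\,2^{-k}\sqrt{2n_{\mathcal U}n_{\mathcal V}\tau t}$. Summing over $k$ proves the claim. ∎

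**Proof of Theorem 1.** For each pair of lengths, $Y_s$ has at most one nonzero entry, and it equals $1$. Thus $Y_s$ and $\mathbb E_sY_s$ have squared Frobenius norm at most $n_{\mathcal U}n_{\mathcal V}$. Both have nonnegative entries, so $X_s=Y_s-\mathbb E_sY_s$ satisfies $\|X_s\|_F^2\le2n_{\mathcal U}n_{\mathcal V}$.

By Lemmas 2 and 5, $t(\widehat H_t-\check H_t)=\sum_sX_s$ has width $\sqrt{2n_{\mathcal U}n_{\mathcal V}Lt}$. Now (4) gives (i). Adding the width from Lemma 6 before applying (4) gives (ii). ∎

## C. A Spectral-Norm Inequality for Martingales

Fix $d\ge1$. For unit vectors $y,z$, consider the four linear maps

$$
\Phi(X)=y^\top Xz,\qquad Xz/\sqrt d,\qquad X^\top y/\sqrt d,\qquad X/d, \tag{5}
$$

whose values carry the Euclidean or Frobenius norm. A random matrix $X$ is *$\nu$-flat given $\mathcal G$* if $\mathbb E[\|\Phi(X)\|^2\mid\mathcal G]\le\nu$ for all four maps and all unit $y,z$.

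The next proof uses the Gaussian perturbation of Catoni & Giulini (2017, Section 4), who treat a truncated estimator with independent data. Zhivotovskiy (2024) applies the variational method to untruncated independent sums.

**Lemma 7.** *Let $X_1,\dots,X_N$ be matrix martingale differences for a filtration $(\mathcal G_k)$. Suppose that $\|X_k\|_F\le b$ and that $X_k$ is $\nu_k$-flat given $\mathcal G_{k-1}$, for positive constants $b,\nu_k$. Put $\nu=\sum_k\nu_k$. For every $h>0$, with probability at least $1-e^{-h}$,*

$$
\Big\|\sum_kX_k\Big\|_2\le10\sqrt{\nu(d+h)}+11\,b\,(d+h).
$$

**Proof.** Fix $0<\lambda\le1/(4eb)$ and write $S=\sum_kX_k$.

**Step 1: Change of measure.** For vectors $\zeta,\zeta'$ put $T_k=\zeta^\top X_k\zeta'$ and

$$
\psi_k(\zeta,\zeta')=\mathbb E[e^{\lambda T_k}-1-\lambda T_k\mid\mathcal G_{k-1}],\qquad
F=\lambda\zeta^\top S\zeta'-\sum_k\psi_k .
$$

Since $\mathbb E[e^{\lambda T_k}\mid\mathcal G_{k-1}]=1+\psi_k\le e^{\psi_k}$, we have $\mathbb Ee^F\le1$ for each fixed $\zeta,\zeta'$.

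Let $\Gamma_{y,z}=\mathcal N(y,I/d)\otimes\mathcal N(z,I/d)$. By Fubini's theorem and Markov's inequality, $\int e^F\,\mathrm d\Gamma_{0,0}\le e^h$ with probability at least $1-e^{-h}$. For unit $y,z$ we have $\mathrm{KL}(\Gamma_{y,z}\|\Gamma_{0,0})=d$, so Jensen's inequality gives

$$
\int F\,\mathrm d\Gamma_{y,z}\le d+\ln\int e^F\,\mathrm d\Gamma_{0,0}.
$$

On the event above, therefore, simultaneously for all unit $y,z$,

$$
\lambda\,y^\top Sz\le\sum_k\int\psi_k\,\mathrm d\Gamma_{y,z}+d+h. \tag{6}
$$

**Step 2: Control of $\psi_k$.** Fix $X$ with $\|X\|_F\le b$, and let $T=\zeta^\top X\zeta'$ with $(\zeta,\zeta')\sim\Gamma_{y,z}$. Then

$$
\|T\|_{L^2}^2=(y^\top Xz)^2+\frac{\|Xz\|^2}{d}+\frac{\|X^\top y\|^2}{d}+\frac{\|X\|_F^2}{d^2}\le4b^2 .
$$

A polynomial of degree at most two in Gaussian variables satisfies $\|T\|_{L^j}\le(j-1)\|T\|_{L^2}$ for $j\ge2$ (Janson, 1997, Chapter 5). Using $(j-1)^j/j!\le e^{j-1}$ and $e\lambda\|T\|_{L^2}\le1/2$, we get

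$$
\int(e^{\lambda T}-1-\lambda T)\,\mathrm d\Gamma_{y,z}\le\sum_{j\ge2}e^{j-1}(\lambda\|T\|_{L^2})^j\le2e\lambda^2\|T\|_{L^2}^2 .
$$

Now take $X=X_k$ and condition on $\mathcal G_{k-1}$. Flatness gives $\int\psi_k\,\mathrm d\Gamma_{y,z}\le8e\lambda^2\nu_k$.

**Step 3: Choice of $\lambda$.** By (6), $\|S\|_2\le8e\lambda\nu+(d+h)/\lambda$. Take $\lambda=\min\{\sqrt{(d+h)/(8e\nu)},\,1/(4eb)\}$. The bound is then at most $2\sqrt{8e\nu(d+h)}+4eb(d+h)$, which implies the claim. ∎

## D. Concentration under Arbitrary Exploring Policies

Write $\varpi=\pi_{s+1}(a_{s+1})$. The proofs use the policy only through $\varpi\ge\varepsilon$ and the one-step relations

$$
\mathbb E_s\frac{\mathbb I\{x_{s+1}=\sigma\}}{\varpi}=g_s(\sigma)\le1,\quad
\mathbb E_s\frac1\varpi=K,\quad
\mathbb E_s\frac{\mathbb I\{x_{s+1}=\sigma\}}{\varpi^2}\le\frac1\varepsilon,\quad
\mathbb E_s\frac1{\varpi^2}\le W. \tag{7}
$$

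If the observation precedes the action, (7) still holds, by conditioning first on $o_{s+1}$. This justifies Remark 3.

**Proof of Lemma 4.** Let $I_s(w)=\rho_{s,|w|}\mathbb I\{x_{s+1:s+|w|}=w\}$. We show that $\mathbb E_sI_s(w)=g_s(w)$ for all $s$, by induction on $|w|$. The empty word is trivial.

We have $I_s(\sigma w)=\varpi^{-1}\mathbb I\{x_{s+1}=\sigma\}I_{s+1}(w)$. By induction, conditioning on $\mathcal F_{s+1}$ replaces $I_{s+1}(w)$ by $g_{s+1}(w)$. On $\{x_{s+1}=\sigma\}$ this equals $g_s(\sigma w)/g_s(\sigma)$, and the first relation in (7) concludes. If $g_s(\sigma)=0$, both sides vanish. ∎

**Proof of Theorem 2.** Put $X_s=Y_s-\mathbb E_sY_s$, so that $t(\widehat H_t-\check H_t)=\sum_{s<t}X_s$. Partition $\{0,\dots,t-1\}$ into the batches $J_m=\{s:mL\le s<(m+1)L\}$, the last of which may be shorter. Let $B_m=\sum_{s\in J_m}X_s$.

In Steps 1 and 2, all matrices are restricted to prefixes of one length $\ell\le p$ and suffixes of one length $\ell'\le q$. We put $k=\ell+\ell'$ and identify the entry $(u,v)$ with the word $uv\in\Sigma^k$.

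**Step 1: A partly revealed window.** For $0\le i\le k$ let $Z_{s,i}=\mathbb E_{s+k-i}Y_s$. We claim that

$$
Z_{s,i}\text{ is }\nu_i\text{-flat given }\mathcal F_s,\qquad\text{where }\nu_i=\gamma^{2i}\varepsilon^{-k}. \tag{8}
$$

*Step 1.1.* Put $j=k-i$ and $\xi=x_{s+1:s+k}$. Let $\phi$ be a fixed matrix, extended by zero to a function on $\Sigma^k$. Then $\langle\phi,Z_{s,i}\rangle=\mathbb E_{s+j}[\rho_{s,k}\phi(\xi)]$. By (7), $\mathbb E_{s+j}\rho_{s,k}=K^i\rho_{s,j}$. The Cauchy–Schwarz inequality gives

$$
\langle\phi,Z_{s,i}\rangle^2\le K^i\rho_{s,j}\,\mathbb E_{s+j}[\rho_{s,k}\phi(\xi)^2].
$$

Hence

$$
\mathbb E_s\langle\phi,Z_{s,i}\rangle^2\le\sum_{w\in\Sigma^k}\phi(w)^2\omega(w),\qquad
\omega(w)=K^i\,\mathbb E_s\big[\rho_{s,j}\rho_{s,k}\mathbb I\{\xi=w\}\big]. \tag{9}
$$

*Step 1.2.* Sum $\omega$ over all words in which some positions are free and the others hold prescribed letters. The sum is the expectation of a product of $k$ nonnegative adapted factors. Each of the first $j$ factors is $\varpi^{-2}$, and each of the last $i$ is $K\varpi^{-1}$, multiplied by an indicator if the position is prescribed. By (7), their conditional means are bounded as follows.

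| Position | Prescribed | Free |
|---|---|---|
| among the first $j$ | $1/\varepsilon$ | $W=D/\varepsilon$ |
| among the last $i$ | $K\le\gamma^2/\varepsilon$ | $K^2=\gamma^2D/\varepsilon$ |

The inequality in the table holds because $\gamma^2/\varepsilon=K^2/D$ and $D\le K$. Conditioning from the last factor to the first, a sum with $m'$ free positions is at most $\nu_iD^{m'}$.

A sum over prefixes can be bounded in two ways: term by term, at a cost $|\mathcal U|$, or by freeing the first $\ell$ positions, at a cost $D^\ell\le D^p$. The same choice is available, separately, for suffixes. Therefore

$$
\omega(uv)\le\nu_i,\qquad\sum_u\omega(uv)\le\nu_id,\qquad\sum_v\omega(uv)\le\nu_id,\qquad\sum_{u,v}\omega(uv)\le\nu_id^2 .
$$

*Step 1.3.* Applying (9) to $\phi=yz^\top$ gives $\mathbb E_s(y^\top Z_{s,i}z)^2\le\nu_i$. Applying it to $\phi=e_uz^\top$ and summing over $u$ gives

$$
\mathbb E_s\|Z_{s,i}z\|^2\le\sum_vz_v^2\sum_u\omega(uv)\le\nu_id .
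$$

The choices $\phi=ye_v^\top$ and $\phi=e_ue_v^\top$ handle the other two maps in the same way. This proves (8).

**Step 2: Cross terms.** If $k=0$ then $X_s=0$, so let $k\ge1$. Let $\Phi$ be one of the maps (5), and let $s\ge mL$. Centring does not increase a second moment, so (8) with $i=0$ gives $\mathbb E_{mL}\|\Phi(X_s)\|^2\le\varepsilon^{-k}$.

Let $s'=s+i$ with $i\ge1$, and recall that $X_s$ is $\mathcal F_{s+k}$-measurable. If $i\ge k$, then $\mathbb E_{s+k}X_{s'}=0$ and the cross term vanishes. If $i<k$, then $\mathbb E_{s+k}X_{s'}=Z_{s',i}-\mathbb E_{s'}Z_{s',i}$. Cauchy–Schwarz and (8) then give

$$
\big|\mathbb E_{mL}\langle\Phi(X_s),\Phi(X_{s'})\rangle\big|\le\sqrt{\nu_0\nu_i}=\gamma^i\varepsilon^{-k}.
$$

Summing over $s,s'\in J_m$ shows that the $(\ell,\ell')$ block of $B_m$ is $\nu_{\ell\ell'}$-flat given $\mathcal F_{mL}$, where

$$
\nu_{\ell\ell'}=2\Lambda|J_m|\,\varepsilon^{-\ell-\ell'} .
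$$

**Step 3: Assembling the lengths.** Split unit vectors $y,z$ into pieces $y_\ell,z_{\ell'}$ by length. Minkowski's inequality and Cauchy–Schwarz give

$$
\mathbb E_{mL}(y^\top B_mz)^2\le\Big(\sum_{\ell,\ell'}\|y_\ell\|\|z_{\ell'}\|\sqrt{\nu_{\ell\ell'}}\Big)^2\le\sum_{\ell,\ell'}\nu_{\ell\ell'},
$$

$$
\mathbb E_{mL}\|B_mz\|^2\le\sum_\ell\Big(\sum_{\ell'}\|z_{\ell'}\|\sqrt{d\,\nu_{\ell\ell'}}\Big)^2\le d\sum_{\ell,\ell'}\nu_{\ell\ell'} .
$$

The bound for $B_m^\top y$ is symmetric, and squared Frobenius norms add over blocks. Since $\varepsilon\le1/2$, we have $\sum_{\ell,\ell'}\varepsilon^{-\ell-\ell'}\le4\varepsilon^{-L}$. So $B_m$ is $8\Lambda|J_m|\varepsilon^{-L}$-flat given $\mathcal F_{mL}$.

Each length block of $Y_s$ has at most one nonzero entry, of size at most $\varepsilon^{-\ell-\ell'}$. Thus $\|Y_s\|_F^2\le\frac{16}9\varepsilon^{-2L}$. The matrices $Y_s$ and $\mathbb E_sY_s$ have nonnegative entries, so $\|X_s\|_F^2\le\frac{32}9\varepsilon^{-2L}$. It follows that $\|B_m\|_F\le2L\varepsilon^{-L}$.

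**Step 4: Application of Lemma 7.** The matrix $B_m$ is $\mathcal F_{(m+2)L}$-measurable and $\mathbb E_{mL}B_m=0$. So the even batches form a martingale difference sequence, and so do the odd batches.

Apply Lemma 7 to both with $h=\ln(2/\delta)$ and $b=2L\varepsilon^{-L}$. Their two values of $\nu$ add up to $8\Lambda t\varepsilon^{-L}$. With probability at least $1-\delta$,

$$
\Big\|\sum_{s<t}X_s\Big\|_2\le10\sqrt{16\Lambda t\varepsilon^{-L}(d+h)}+44L\varepsilon^{-L}(d+h).
$$

Dividing by $t$ proves (i). Part (ii) follows from Lemma 6, (4) and a union bound. ∎

**Proof of Corollary 1.** Let $\eta$ be the bound of Theorem 1(i) or 2(i). For $t_0$ large enough, $\eta\le s_*/3$ and $\eta=O(\sqrt{\ln(2/\delta)/t})$. Lemma 3(ii) gives $\hat s\ge2s_*/3\ge2\eta$.

Since $\check H_t$ is the Hankel matrix of an environment, $\|\check H_t\|_F\le\sqrt{n_{\mathcal U}n_{\mathcal V}}$. By (2), $\|\widehat A_\sigma\|_2$ and $\|\hat\beta\|_2$ are at most $(\sqrt{n_{\mathcal U}n_{\mathcal V}}+\eta)/\hat s$. Now apply Lemma 3(i). ∎

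## E. Lower Bounds

We use three standard facts (Tsybakov, 2009, Chapter 2).

- Every test between $P$ and $P'$ has average error probability at least $\frac14e^{-\mathrm{KL}(P'\|P)}$.
- This error probability is also at least $\frac12\big(1-\sqrt{\mathrm{KL}(P'\|P)/2}\big)$.
- For Bernoulli laws, $\mathrm{KL}(\mu'\|\mu)\le(\mu'-\mu)^2/(\mu(1-\mu))$.

Since $\delta\le1/64$, we have $\frac14\delta^{2/3}\ge\delta$. So if two instances have $\mathrm{KL}\le\frac23\ln(1/\delta)$ and deterministic targets at distance $2R$, every estimator errs by at least $R$ with probability at least $\delta$ on one of them. In all three parts $t\ge L$, so at most $2t$ symbols are observed.

**Proof of Theorem 3(a).** Take i.i.d. Bernoulli observations with parameter $\mu=1/(4L)$ or $\mu'=\mu(1+\Delta)$, where $\Delta^2=L\ln(1/\delta)/t\le1$. Here $\check H_t=\bar H_t=H_f$. The divergence is at most $2t\Delta^2\mu/(1-\mu)\le\frac23\ln(1/\delta)$.

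Test the difference of the two Hankel matrices against the unit vector that is constant on the words $0^i$, $0\le i\le p$. Since $(1-\mu')^L\ge1/2$, its norm is at least

$$
\frac1{p+1}\sum_{i,j=0}^p\big[(1-\mu)^{i+j}-(1-\mu')^{i+j}\big]\ge\frac1{p+1}\sum_{i,j=0}^p\frac{(i+j)\mu\Delta}2=\frac{(p+1)\Delta}{16}.
$$

As $n_{\mathcal U}=n_{\mathcal V}=p+1$, the claim follows. ∎

**Proof of Theorem 3(b).** The construction is a family of combination locks, analysed by Assouad's method. Hu & Wager (2023) use a single lock for off-policy evaluation.

**Step 1: The instances.** Let $\mathcal A=\{0,\dots,K-1\}$. Actions are i.i.d., with $\pi(a)=\varepsilon$ for $a\ne0$. Write $\pi(\mathbf a)$ for the probability of an action string $\mathbf a$.

Choose a set of *triggers* $\mathcal T\subseteq1^p\mathcal A^p$, numbers $\Delta_{\mathbf a}\in(0,1/2]$, and signs $\chi_{\mathbf a}\in\{\pm1\}$ for $\mathbf a\in\mathcal T$. Put $a_s=0$ for $s\le0$. If $a_{s-L+1:s}=\mathbf a\in\mathcal T$, then $o_s=1$ with probability $(1+\chi_{\mathbf a}\Delta_{\mathbf a})/2$. Otherwise $o_s=0$.

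This is a POMDP whose state is the last $L-1$ actions. Hence it is $\tau$-mixing for all $\tau\ge L$.

Let $T_{\mathbf a}$ count the occurrences of $\mathbf a$ in $a_{1:t+L}$, so that $\mathbb ET_{\mathbf a}\le2t\pi(\mathbf a)$. Given the actions, the divergence between two instances differing only in $\chi_{\mathbf a}$ is

$$
T_{\mathbf a}\Delta_{\mathbf a}\ln\frac{1+\Delta_{\mathbf a}}{1-\Delta_{\mathbf a}}\le3T_{\mathbf a}\Delta_{\mathbf a}^2. \tag{10}
$$

**Step 2: Reading the signs from the target.** Write a word as the pair of its action and observation strings. For $\mathbf a\in\mathcal T$,

$$
g_s(\mathbf a,0^{L-1}1)-g_s(\mathbf a,0^L)=P_s(\mathbf a)\,\chi_{\mathbf a}\Delta_{\mathbf a}, \tag{11}
$$

where $P_s(\mathbf a)$ is the probability that the next $L-1$ observations are all $0$ when $\mathbf a$ is played after time $s$.

For $1\le i<L$, a trigger can end at time $s+L-i$ only if the $\min(i,p)$ past actions starting at time $s+1-i$ all equal $1$. Let $N_s$ be the number of $i$ for which they do. Then

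$$
P_s(\mathbf a)\ge4^{-N_s},\qquad \mathbb EN_s\le\sum_{i=1}^{L-1}2^{-\min(i,p)}\le2 .
$$

The event $\mathcal E=\{\frac1t\sum_{s<t}N_s\le16\}$ depends only on the actions and has probability at least $7/8$. Put $c_0=4^{-16}$. By Jensen's inequality, $\frac1t\sum_sP_s(\mathbf a)\ge c_0$ on $\mathcal E$, and also $\frac1t\sum_s\mathbb EP_s(\mathbf a)\ge c_0$.

Let $H$ be either $\check H_t$ or $\bar H_t$. As $\mathbf a$ varies, the words in (11) occupy distinct entries of the single row $(1^p,0^p)$. Let $\hat\chi_{\mathbf a}$ be the sign of the corresponding difference of entries of $\widetilde H$, with ties broken arbitrarily.

If $\hat\chi_{\mathbf a}\ne\chi_{\mathbf a}$ and $\mathcal E$ holds, the errors in these two entries differ by at least $c_0\Delta_{\mathbf a}$. The spectral norm dominates the norm of a row, so on $\mathcal E$,

$$
\|\widetilde H-H\|_2^2\ge\frac{c_0^2}2\sum_{\mathbf a\in\mathcal T}\Delta_{\mathbf a}^2\,\mathbb I\{\hat\chi_{\mathbf a}\ne\chi_{\mathbf a}\}. \tag{12}
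$$

In the next two steps the signs are drawn independently and uniformly. A probability bound for this mixture holds for at least one choice of signs.

**Step 3: The dimension term.** Take $\mathcal T=1^p\mathcal A^p$ and $\Delta_{\mathbf a}^2=1/(48t\pi(\mathbf a))\le1/4$. Then

$$
\sum_{\mathbf a}\Delta_{\mathbf a}^2=\frac{\varepsilon^{-p}W^p}{48t}=\frac{D^p}{48t\varepsilon^L}.
$$

Averaging (10) over the actions shows that flipping one sign has divergence at most $1/8$. So $\mathbb P[\hat\chi_{\mathbf a}\ne\chi_{\mathbf a}]\ge3/8$ for every $\mathbf a$.

The $\Delta_{\mathbf a}^2$-weighted fraction of wrong signs lies in $[0,1]$ and has mean at least $3/8$. It is therefore at least $1/8$ with probability at least $1/4$. Intersecting with $\mathcal E$ and using (12), with probability at least $1/8\ge\delta$,

$$
\|\widetilde H-H\|_2^2\ge\frac{c_0^2}{768}\cdot\frac{D^p}{t\varepsilon^L}.
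$$

**Step 4: The confidence term.** Take $\mathcal T=\{1^L\}$ and $\Delta^2=\ln(1/\delta)/(48t\varepsilon^L)\le1/4$. The state can be reduced to the number of trailing $1$s, capped at $L-1$, so $L$ states suffice.

The event $\mathcal E'=\mathcal E\cap\{T_{1^L}\le8t\varepsilon^L\}$ depends only on the actions and has probability at least $1/2$. For action sequences in $\mathcal E'$, the divergence (10) is at most $\frac12\ln(1/\delta)$. The conditional probability of a wrong sign is then at least $\frac14\sqrt\delta\ge2\delta$. By (12), with probability at least $\delta$,

$$
\|\widetilde H-H\|_2^2\ge\frac{c_0^2}{96}\cdot\frac{\ln(1/\delta)}{t\varepsilon^L}.
$$

Taking the larger of the bounds in Steps 3 and 4 proves (b). ∎

**Proof of Theorem 3(c).** Let the observations ignore the actions and form a stationary Markov chain on $\{0,1\}$. Put $\mu=1/(2\tau)$ and $\Delta^2=\tau\ln(1/\delta)/(5t)\le1$. The transition $0\to1$ has probability $\mu$. The transition $1\to0$ has probability $\mu$ in one instance and $\mu(1+\Delta)$ in the other.

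Since $\tau\ge2$, each step contracts total variation by a factor in $[0,1-1/\tau]$. Both instances are thus $\tau$-mixing.

The stationary probabilities of $0$ are $1/2$ and $(1+\Delta)/(2+\Delta)$, whose difference lies in $[\Delta/6,\Delta/4]$. The divergence is at most

$$
\frac{\Delta^2}4+\frac{2t\mu\Delta^2}{1-\mu}\le\frac{3t\Delta^2}\tau\le\frac23\ln(1/\delta).
$$

Consider the nonempty prefixes and suffixes whose observations are all $0$. They index a square block of side $n_{\mathcal U}-1\ge n_{\mathcal U}/2$. On this block, every entry of the second target exceeds that of the first by at least $(\Delta/6)(1-\mu)^L\ge\Delta/12$. The two targets are therefore at spectral distance at least $n_{\mathcal U}\Delta/24$, which proves the claim. ∎
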